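\documentclass[onecolumn,draftcls,journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bm}[1]{\mathbf{#1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}

\title{A Cube--Root Law for One--Bit Watermark Detection from Empirical Moments with Gaussian Covertexts and Gaussian Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Comesa\~na, Merhav and Barni studied one--bit watermarking of a white Gaussian host under white Gaussian noise. Their detector sees only the first two empirical moments of the products $u_is_i$, where $\bm u$ is the binary watermark and $\bm s\in\R^n$ is the received signal, and they left open the value of more detailed statistics. We treat detectors that are arbitrary functions of the first $d$ of these moments. The attack power is positive, and the false--positive exponent must be guaranteed for every variance. If $d=o(n^{1/3})$, no system exceeds the best false--negative exponent of the two--statistic hypercone detector. If $d/n^{1/3}\to\infty$, then $d$ moments are as good as the whole empirical distribution, up to an arbitrarily small loss in the false--positive exponent. When the host defeats the hypercone and $k\ge4$ moments are needed for detection (a single--letter condition, with boundary cases excluded), the best false--negative probability for $d\ge k$ is $\exp\{-\Theta(\min\{n,\,n^{2/k}d^{3-6/k}\})\}$. The converses use a multiscale arrangement of outliers that makes a marked and an unmarked signal agree exactly in $d$ moments.
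\end{abstract}

\begin{IEEEkeywords}
Watermark detection, error exponents, higher--order statistics, Neyman--Pearson, equal--weight quadrature.
\end{IEEEkeywords}

\section{Introduction}

A standard test for a watermark $\bm u\in\{-1,+1\}^n$ in a signal $\bm s$ compares their absolute normalized correlation with a threshold, so that the detection region is a double hypercone \cite{Cox}. The test needs two running sums and no knowledge of the signal power. Its weakness is that a strong host defeats it, although Costa's theorem \cite{Costa} and quantization--based schemes \cite{CW,LM} show that a host known to the embedder need not be so harmful. The two sums are the first two empirical moments of the numbers $u_is_i$. A natural remedy is therefore to collect the skewness, the kurtosis and further moments as well. We first recall the work closest to this idea.

\vspace{0.25cm}\noindent
{\em Merhav and Sabbag \cite{MS}}: These authors fix the statistics available to the detector and maximize the false--negative exponent under a prescribed false--positive exponent $\lambda$. For finite alphabets they allow the whole joint empirical distribution. For Gaussian hosts they allow the energy and the correlation, and obtain the hypercone.

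\vspace{0.25cm}\noindent
{\em Comesa\~na, Merhav and Barni \cite{CMB,CMB2}}: In \cite{CMB} the same two statistics are used against a Gaussian attack, and the embedder is optimized. Richer empirical statistics are listed there as an open direction. The later paper \cite{CMB2} concentrates on weak attacks, and Furon \cite{F19} continued the analysis of the hypercone in noise.

\vspace{0.25cm}\noindent
{\em Furon \cite{F07,F17}}: In \cite{F07}, detectors built from Hermite polynomials are shown to have, without attack, a Pitman efficacy proportional to their degree. Those of odd degree are functions of the moments of $u_is_i$, which suggests that such moments are valuable. In \cite{F17}, a scheme based on other statistics is shown to beat the exponents of the hypercone under some conditions.

\vspace{0.25cm}\noindent
{\em Outliers and moments}: For a fixed number of moments, it is known that a few large samples can alter the higher ones cheaply. This lies behind the anomalous maximum entropy problem \cite[Sec.~12.3]{CT}, stretched--exponential deviations \cite{Nag} and localization in microcanonical ensembles \cite{Nam}. Point sets with prescribed moments, including random ones, are the subject of equal--weight quadrature; see Peled \cite{Peled}. We draw on both ideas. What we must add is the order of the energy that outliers need in order to hide a {\em growing} number of exactly observed moments.

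\vspace{0.25cm}
In this paper the detector may be any function of the first $d=d_n$ empirical moments of $u_is_i$. The host and the attack are white Gaussian with positive variances, and the false--positive exponent is required for all variances, as in \cite{CMB}. We prove three results.
\begin{itemize}
\item For $2\le d=o(n^{1/3})$, the optimum false--negative exponent is exactly that of the hypercone, even if the embedder knows both variances (Theorem~\ref{th:low}).
\item For $d/n^{1/3}\to\infty$, a single detector matches, for every embedder, all detectors that see the whole empirical distribution and guarantee any larger false--positive exponent (Theorem~\ref{th:high}).
\item Suppose that $k\ge4$ moments are needed for detection, in the sense of condition (\ref{eq:k}) below. Then for every $d\ge k$ the best value of $-\ln P_{fn}$ has the order $\min\{n,n^{2/k}d^{3-6/k}\}$ (Theorem~\ref{th:law}).
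\end{itemize}
Thus the optimality of the hypercone extends from two statistics to $o(n^{1/3})$ of them, and this range cannot be enlarged (Corollary~\ref{cor}).

Section~\ref{sec:not} states the model, and Section~\ref{sec:mask} constructs the outliers. Sections~\ref{sec:low} and~\ref{sec:high} deal with the two sides of the threshold. Section~\ref{sec:law} treats strong hosts, and Section~\ref{sec:con} concludes.

\section{Notation and Problem Formulation}\label{sec:not}

Vectors are bold, random quantities are capitals, and dependence on $n$ is usually suppressed. We write $\gamma_v$ for the law $N(0,vI_n)$ and $h$ for differential entropy, with $h=-\infty$ when there is no density. We put $\psi(t)=\frac12(t-1-\ln t)$. All asymptotic arguments below apply equally along a subsequence of lengths $n$.

Fix positive numbers $\sigma_X,\sigma_Z,D,\lambda$. The host $\bm X\sim\gamma_{\sigma_X^2}$ and the attack $\bm Z\sim\gamma_{\sigma_Z^2}$ are independent. An embedder is a Borel map $f$ with $\|f(\bm x)-\bm x\|^2\le nD$ for all $\bm x$. A detector is a Borel set $\Lambda\subseteq\R^n$ on which the watermark is declared present. We put
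\[
P_{fn}=\Pr\{f(\bm X)+\bm Z\notin\Lambda\},\qquad E_{fn}=\liminf_{n\to\infty}-\tfrac1n\ln P_{fn}.
\]
An unmarked signal has law $\gamma_v$ with $v$ unknown. The detector has {\em level} $\lambda$ if
\[
\limsup_{n\to\infty}\tfrac1n\ln\gamma_v(\Lambda)\le-\lambda\qquad\text{for every }v>0 .
\]
Subject to this, $f$ and $\Lambda$ may be designed for the true variances.

The detector has {\em order} $d$ if its decision depends only on $\sum_i(u_is_i)^j$, $1\le j\le d$. These numbers are available with infinite precision. Changing signs of coordinates preserves the model, so from now on $\bm u=(1,\dots,1)$, and the statistics are the power sums $m_j(\bm s)=\sum_is_i^j$. Order $2$ is the class of \cite{CMB}. By Newton's identities, order $n$ is the class of all permutation--invariant detectors.

Two vectors are {\em twins} if they have the same $m_1,\dots,m_d$. For a $\sigma$--compact set $\mathcal A$, let $\Lambda[\mathcal A]$ be the set of vectors that have no twin in $\mathcal A$. Continuous images of $\sigma$--compact sets are $\sigma$--compact, so $\Lambda[\mathcal A]$ is Borel. It has order $d$ and is contained in $\mathcal A^c$.

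We use two standard facts. First, for every $v$ the density of $\gamma_v$ at $\bm s$ is at most
\begin{equation}\label{eq:ml}
(2\pi e\|\bm s\|^2/n)^{-n/2}.
\end{equation}
Second, $h$ is weakly upper semicontinuous on laws on $\R$ with bounded second moments. Indeed, $h(\nu)$ equals $\ln2+\int|t|\,d\nu$ minus the divergence of $\nu$ from the Laplace law.

Let $S$ have a density and finite moments of all orders. For $j\ge2$, let $h_j(S)$ be the supremum of $h(\nu)$ over bounded, compactly supported densities $\nu$ with the same first $j$ moments as $S$. The following facts about maximum entropy are classical in substance.

\begin{lemma}\label{lem:ent}
(a) For every $\epsilon>0$, the vector of the first $j$ moments of $S$ has an open neighborhood $\mathcal N$ with the following property. There are densities $\nu_c$, $c\in\mathcal N$, affine in $c$ and supported in one bounded interval, such that $\nu_c$ has moment vector $c$ and $h(\nu_c)\ge h_j(S)-\epsilon$.

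(b) $h_j(S)$ is the minimum of $\E U(S)$ over polynomials $U$ of degree at most $j$ with $\int e^{-U}\le1$.

(c) $h_j$ is shift invariant and nonincreasing in $j$. Moreover $h_j\ge h$, $h_2(S)=\frac12\ln(2\pi e\Var S)$, and $h_{j+1}=h_j$ for even $j$. If the law of $S$ is determined by its moments, then $h_j(S)\to h(S)$.
\end{lemma}

\noindent{\it Proof.} The moment vectors of bounded, compactly supported densities form a convex set, on which the supremum $H(c)$ of the entropy is finite and concave. The moment vector $c_0$ of $S$ is interior to this set. Otherwise a separating hyperplane would give a nonconstant polynomial $Q$ with $Q\ge\E Q(S)$ everywhere, which is impossible when $S$ has a density. Hence $H$ is continuous at $c_0$ and has a supergradient there.

For (a), take a small simplex around $c_0$, choose nearly optimal densities at its vertices, and mix them. For (b), the supergradient gives a polynomial $U$ with $\E U(S)=H(c_0)$ and $h(\nu)\le\int U\,d\nu$ for all the densities considered. Taking $\nu$ proportional to $e^{-U}$ on $[-R,R]$ shows that $\int_{-R}^Re^{-U}\le1$ for every $R$. Conversely, $\int e^{-U}\le1$ implies $h(\nu)\le\int U\,d\nu$ by Gibbs' inequality.

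Since $\int e^{-U}<\infty$ forces $U$ to have even degree, (b) gives all of (c) except the limit. For the limit, nearly optimal densities converge weakly to the law of $S$ as $j\to\infty$, and $h$ is upper semicontinuous. \hfill$\square$

\section{Masking the Higher--Order Statistics}\label{sec:mask}

In this section we show that two bounded signals that nearly agree in their low moments can be extended to twins at a small cost in energy. The added samples must also have a bounded density, since a detector can ignore a set of very small volume.

Let $T_j$ be the Chebyshev polynomials. The basic block uses a classical device from the theory of Bernstein--Szeg\H{o} polynomials \cite{Sz}.

\begin{lemma}\label{lem:block}
For every $c\in[-\frac1{3d},\frac1{3d}]^d$ there is a unique vector $\bm t(c)$ with $-1<t_1<\dots<t_d<1$ and $\sum_iT_j(t_i)=jc_j$ for $1\le j\le d$. If $c$ is uniform on a subcube of side $\delta$, then $\bm t(c)$ has a density bounded by $(d^{3/2}/\delta)^d$.
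\end{lemma}

\noindent{\it Proof.} Write $\exp(-2\sum_{j\le d}c_j\zeta^j)=1+\sum_{j\ge1}\kappa_j\zeta^j$. Then $\sum|\kappa_j|\le e^{2/3}-1<1$. Therefore
\[
Q=2T_d+2\kappa_1T_{d-1}+\dots+2\kappa_{d-1}T_1+\kappa_d
\]
alternates in sign at the $d+1$ extrema of $T_d$, and $Q(t)=2^d\prod_i(t-t_i)$ with distinct $t_i\in(-1,1)$. Substituting $t=(\zeta+\zeta^{-1})/2$ and multiplying by $\zeta^d$ gives
\[
\prod_i(1-2t_i\zeta+\zeta^2)=1+\kappa_1\zeta+\dots+\kappa_d\zeta^d+O(\zeta^{d+1}).
\]
Take logarithms and use $\ln(1-2t\zeta+\zeta^2)=-2\sum_{j\ge1}T_j(t)\zeta^j/j$. This proves existence, and uniqueness follows from Newton's identities. The Jacobian matrix of $\bm t\mapsto c$ has entries $T_j'(t_i)/j$, of modulus at most $d$. By Hadamard's inequality its determinant has modulus at most $d^{3d/2}$, which gives the density bound. \hfill$\square$

\vspace{0.2cm}
Given an integer $k\ge3$, we put
\begin{equation}\label{eq:tau}
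\tau=(d^3/n)^{1/k},\qquad\text{so that}\qquad d^3/\tau^2=n\tau^{k-2}=n^{2/k}d^{3-6/k}.
\end{equation}

\begin{lemma}\label{lem:mask}
Fix $k\ge3$ and $R\ge1$. There is a constant $C$ such that, whenever $k\le d\le n^{1/3}$, some integer $M\le Cd^3$ has the following property. Let $\bm a,\bm b\in[-R,R]^{n'}$, $n'\le n$, satisfy $|m_j(\bm a)-m_j(\bm b)|\le1$ for $1\le j<k$. Then there is a pair of random vectors $\bm A,\bm B\in\R^M$, depending measurably on $(\bm a,\bm b)$, such that
\begin{itemize}
\item[(i)] the concatenations $(\bm a,\bm A)$ and $(\bm b,\bm B)$ have the same $m_1,\dots,m_d$;
\item[(ii)] $\|\bm A\|^2,\|\bm B\|^2\le Cd^3/\tau^2$;
\item[(iii)] each of $\bm A$ and $\bm B$ has a density bounded by $e^{Cd^3}$.
\end{itemize}
\end{lemma}

\noindent{\it Proof.} Let $K$ be a large constant depending on $k$. Starting from $d$, apply $x\mapsto\lceil\sqrt x\,\rceil$ until the value is at most $K^2$, and list the values in increasing order as $d_1<\dots<d_\ell=d$. Then $d_1\le K^2$. For $l<\ell$ we have $d_l>K$ and $(d_l-1)^2<d_{l+1}\le d_l^2$. Define
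\[
\theta_l=d_l^{-1/4},\qquad L_l=\frac{R\,d_l}{\tau}\prod_{i<l}(1+\theta_i).
\]
The $d_l$ grow at least geometrically, so $R/\tau\le L_l=O(d_l/\tau)$.

{\em The stages.} At stage $l$ we append $M_l=N_ld_l$ points of $[-L_l,L_l]$ to each vector. For a polynomial $F$, let $\Delta_l(F)$ be its sum over the first vector minus its sum over the second, after stage $l$. Thus $\Delta_0$ refers to $\bm a$ and $\bm b$. Put $\xi_j=\Delta_{l-1}(T_j(\cdot/L_l))/j$ for $1\le j\le d_l$, and suppose that
\begin{equation}\label{eq:room}
\max_j|\xi_j|\le N_l/(6d_l).
\end{equation}
Draw $N_l$ independent vectors $c$, uniform on $[-\frac1{6d_l},\frac1{6d_l}]^{d_l}$. For each of them, append $L_l\bm t(c)$ to the first vector and $L_l\bm t(c+\xi/N_l)$ to the second. Then $\Delta_l$ vanishes on all polynomials of degree at most $d_l$. Given the earlier stages, the points appended to either vector have a density at most $(3d_l^3)^{M_l}$, by Lemma~\ref{lem:block}. It therefore suffices to choose the $N_l$, independently of $\bm a$ and $\bm b$, so that (\ref{eq:room}) always holds and
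\begin{equation}\label{eq:goal}
\sum_lM_ld_l^2=O(d^3).
\end{equation}

{\em The first stage.} Let $F$ have degree at most $d'$, where $d'\ge1$, and let $|F|\le\epsilon$ on $[-R/\tau,R/\tau]$. Markov's inequality gives $|F^{(j)}|\le(d'^2\tau/R)^j\epsilon$ on that interval. Expanding $F$ at $0$ to order $k-1$ and using $n\tau^k=d^3$, we get
\begin{equation}\label{eq:bulk}
|\Delta_0(F)|\le\epsilon\,d'^{2k}\Big(\sum_{j=1}^{k-1}\frac1{j!}+\frac{2n\tau^k}{k!}\Big)\le\epsilon\,d'^{2k}d^3 .
\end{equation}
Hence $N_1=6d_1^{2k+1}d^3$ satisfies (\ref{eq:room}), and $M_1d_1^2=O(d^3)$.

{\em The later stages.} Let $F=T_j(\cdot/L_{l+1})$ with $j\le d_{l+1}$, and write $\theta=\theta_l$. We bound $F$ on the ellipse $z=L_l\cos(\phi+i\theta)$, $\phi\in\R$. Write $z/L_{l+1}=\cos(\phi'+i\omega)$ with $\phi',\omega$ real, so that $|F(z)|\le e^{d_{l+1}|\omega|}$. Comparing real and imaginary parts gives
\[
|\cos\phi'|\le\frac{L_l\cosh\theta}{L_{l+1}}=O(\theta^4),\qquad
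|\omega\sin\phi'|\le\frac{L_l\sinh\theta}{L_{l+1}}=\frac{d_l\sinh\theta}{(1+\theta)d_{l+1}} .
\]
For large $K$, it follows that
\[
d_{l+1}|\omega|\le d_l(\theta-\theta^2+O(\theta^3))\le d_l\theta-\tfrac12\sqrt{d_l}.
\]
Bernstein's theorem \cite[Thm.~8.2]{Tr} states that a function analytic and bounded by $B$ inside this ellipse is within $2Be^{-d_l\theta}/(e^\theta-1)$ of a polynomial $p$ of degree at most $d_l$ on $[-L_l,L_l]$. So on that interval
\[
|F-p|\le\epsilon_l:=2d_l^{1/4}e^{-\sqrt{d_l}/2}.
\]

Put $V_l=d^3+M_1+\dots+M_l$. We have $\Delta_l(p)=0$, and all points appended so far lie in $[-L_l,L_l]$. Applying (\ref{eq:bulk}) to $F-p$ with $d'=d_l^2$, we obtain, for large $K$,
\[
|\Delta_l(F)|=|\Delta_l(F-p)|\le2V_ld_l^{4k}\epsilon_l\le V_l/(6d_{l+1}^5).
\]
Thus $N_{l+1}=\lceil V_l/d_{l+1}^4\rceil$ satisfies (\ref{eq:room}), and $M_{l+1}\le d_{l+1}+V_l/d_{l+1}^3$. The recursion $V_{l+1}\le(1+d_{l+1}^{-3})V_l+d_{l+1}$ gives $V_\ell=O(d^3)$. Finally,
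\[
\sum_{l\ge2}M_ld_l^2\le\sum_{l\ge2}(d_l^3+V_\ell/d_l)=O(d^3),
\]
which proves (\ref{eq:goal}). \hfill$\square$

\vspace{0.2cm}
We now turn this construction into a bound on the false--negative probability of a fixed marked signal. For a random variable $Y$, let $Y_R$ have the law of $Y$ conditioned on $|Y|\le R$.

\begin{proposition}\label{prop}
Let $k\ge3$ be fixed, let $k\le d=o(n^{1/3})$, and let $\Lambda$ have order $d$ and level $\lambda$. Let $q>0$. Suppose that the empirical distribution of $\bm y\in\R^n$ converges weakly to the law of $Y$, and that $\|\bm y\|^2/n+q\to v<\infty$. Let $G\sim N(0,q)$ be independent of $Y_R$, and let $\bm G\sim\gamma_q$. If
\begin{equation}\label{eq:hyp}
\tfrac12\ln(2\pi ev)-\liminf_{R\to\infty}h_{k-1}(Y_R+G)<\lambda,
\end{equation}
then $\Pr\{\bm y+\bm G\notin\Lambda\}\ge\exp\{-O(d^3/\tau^2)\}$.
\end{proposition}

\noindent{\it Proof.} Put $\bm S=\bm y+\bm G$. We construct $\bm A,\bm B\in\R^n$ that are twins with probability tending to one, where $\bm A$ resembles $\bm S$ and $\bm B$ is too close to $\gamma_v$ to be detected reliably.

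{\em Constants.} The numbers $h_{k-1}(Y_R+G)$ lie between $h(G)$ and $h_2(Y_R+G)$, so they are bounded. By (\ref{eq:hyp}) we can choose $\epsilon>0$ and $R_0$, with $\Pr\{|Y|=R_0\}=0$, such that
\[
\tfrac12\ln(2\pi ev)-pH_0-(1-p)h(G)<\lambda,
\]
where $p=\Pr\{|Y|\le R_0\}>0$ and $H_0=h_{k-1}(Y_{R_0}+G)-\epsilon$. Take $\mathcal N$ and $\nu_c$ from Lemma~\ref{lem:ent}(a), applied to $Y_{R_0}+G$ with $j=k-1$.

Next take $R_1$ large, and put $\alpha=\Pr\{|G|>R_1\}$. Then the moment vector of $Y_{R_0}+G$ conditioned on $|G|\le R_1$ lies in $\mathcal N$, and
\[
\lambda_0:=\tfrac12\ln(2\pi ev)-p(1-\alpha)H_0-p\alpha\ln(\alpha\sqrt{2\pi q})-(1-p)h(G)<\lambda .
\]
Choose $R\ge\max\{1,R_0+R_1\}$ so that $[-R,R]$ supports every $\nu_c$. Let $M=o(n)$ be given by Lemma~\ref{lem:mask}.

{\em The coupling.} Let $I_0=\{i:|y_i|\le R_0\}$, so that $|I_0|/n\to p$. Fix $J\subset I_0$ with $|J|=M$, and let $I=\{i\in I_0\setminus J:|G_i|\le R_1\}$. Put $A_i=S_i$ for $i\notin J$, and $B_i=S_i$ for $i\notin I\cup J$.

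To define $\bm B_I$, put $N=\lceil n^{2/3}\rceil$ and $n''=|I|-N(k-1)$. Choose $c$ so that
\[
n''\int T_j\,d\nu_c=\sum_{i\in I}T_j(S_i),\qquad 1\le j<k .
\]
By the law of large numbers, such a $c\in\mathcal N$ exists with probability tending to one. Draw the first $n''$ entries of $\bm B_I$ independently from $\nu_c$. Let $j\xi_j$ be $\sum_{i\in I}T_j(S_i)$ minus the sum of $T_j$ over these entries. Then $\xi=O(\sqrt n)$ in probability, so $\xi/N\to0$ in probability.

Fill the rest of $\bm B_I$ with $N$ independent blocks $\bm t(c')$ of length $k-1$, where $c'$ is uniform on the cube of side $1/n$ centered at $\xi/N$. The first $k-1$ power sums of $\bm S_I$ and $\bm B_I$ now differ by $O(N/n)$, which is less than $1$ for large $n$. Let $(\bm A_J,\bm B_J)$ be given by Lemma~\ref{lem:mask} for $\bm a=\bm S_I$ and $\bm b=\bm B_I$.

If some step cannot be carried out, draw all entries not yet defined uniformly from $[0,1]$. This has probability $o(1)$. In all other cases $\bm A$ and $\bm B$ are twins.

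{\em The law of $\bm A$.} Given $\bm S_{J^c}$, the vector $\bm A_J$ has density at most $e^{O(d^3)}$ and squared norm $O(d^3/\tau^2)$. Since $J\subset I_0$ and $M=O(d^3)$, the density of $\bm S_J$ is at least $e^{-O(d^3/\tau^2)}$ at all such points. Also, $\bm S_J$ is independent of $\bm S_{J^c}$. Therefore
\begin{equation}\label{eq:A}
\Pr\{\bm A\notin\Lambda\}\le e^{O(d^3/\tau^2)}\Pr\{\bm S\notin\Lambda\}.
\end{equation}

{\em The law of $\bm B$.} The energies of $\bm B_I$ and $\bm S_I$ differ by at most $1$ with probability $1-o(1)$, and always by at most $nR^2$. Also $d^3/\tau^2=o(n)$. Hence $\E\|\bm B\|^2/n\to v$.

To bound $h(\bm B)$ from below, condition on $I$ and use the chain rule. The entries outside $I\cup J$ are conditionally independent. Each entry outside $I_0$ contributes $h(G)$. Each entry in $I_0\setminus(I\cup J)$ has density at most $1/(\alpha\sqrt{2\pi q})$, so it contributes at least $\ln(\alpha\sqrt{2\pi q})$. Given $\bm S$, the vector $\bm B_I$ contributes on average at least $np(1-\alpha)H_0-o(n)$, because its $N$ blocks lose only $O(N\ln n)$. Given all of these, $\bm B_J$ contributes at least $-O(d^3)$. So the divergence of the law of $\bm B$ from $\gamma_v$ is
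\[
\frac n2\ln(2\pi v)+\frac{\E\|\bm B\|^2}{2v}-h(\bm B)\le n\lambda_0+o(n).
\]
By data processing,
\[
\Pr\{\bm B\in\Lambda\}\le\frac{n\lambda_0+o(n)+\ln2}{-\ln\gamma_v(\Lambda)}\le\frac{\lambda_0}\lambda+o(1).
\]
Twins receive the same decision, so $\Pr\{\bm A\notin\Lambda\}\ge1-\lambda_0/\lambda-o(1)$. Now apply (\ref{eq:A}). \hfill$\square$

\section{The False--Negative Exponent Below the Cube Root}\label{sec:low}

Let $\beta=\arcsin e^{-\lambda}$. The hypercone detector declares the watermark present when $|m_1(\bm s)|\ge\sqrt n\,\|\bm s\|\cos\beta$. It has order $2$ and level $\lambda$ \cite[eq.~(7)]{CMB}. Define
\begin{align*}
E_Z(a,b)&=\min\Big\{\frac{z_1^2+z_2^2}{2\sigma_Z^2}+\psi\Big(\frac q{\sigma_Z^2}\Big):\ q>0,\ (a+z_1)^2\tan^2\beta\le(b+z_2)^2+q\Big\},\\
E_{\rm cone}&=\inf_{r>0}\Big\{\psi\Big(\frac r{\sigma_X^2}\Big)+\max_{w_1^2+w_2^2\le D}E_Z(w_1,\sqrt r+w_2)\Big\}.
\end{align*}
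The expression in \cite{CMB} omits the noise components $z_1,z_2$, which also have large deviations. We claim no novelty for the exponent of the hypercone (see \cite{CMB2,F19}), and include its short derivation for completeness. The new part of the next theorem is the converse.

\begin{theorem}\label{th:low}
Let $2\le d=o(n^{1/3})$. For every embedder and every detector of order $d$ and level $\lambda$,
\[
\limsup_{n\to\infty}-\tfrac1n\ln P_{fn}\le E_{\rm cone}.
\]
The hypercone attains $E_{fn}=E_{\rm cone}$, with an embedder that may depend on $\sigma_Z$.
\end{theorem}

The embedder can spend distortion on outliers of its own, which high moments may reveal. In the following lemma, $\eta$ is the energy of these outliers.

\begin{lemma}\label{lem:host}
Fix an embedder, a detector and $r>0$. Every sequence of lengths has a subsequence along which there are vectors $\bm y$ with these properties. The empirical distribution of $\bm y$ converges weakly to the law of some $Y$, and $\|\bm y\|^2/n\to\E Y^2+\eta$ with $\eta\ge0$. There is $X\sim N(0,r)$, jointly distributed with $Y$, such that
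\begin{equation}\label{eq:dist}
\E(Y-X)^2+\eta\le D .
\end{equation}
Finally, $\Pr\{\bm y+\bm Z\notin\Lambda\}\le K_nP_{fn}$, where $K_n=e^{n\psi(r/\sigma_X^2)+o(n)}$, and $K_n=2$ if $r=\sigma_X^2$.
\end{lemma}

\noindent{\it Proof.} Consider the hosts whose empirical distribution and normalized energy are close to $N(0,r)$ and $r$. Let the tolerances shrink so slowly that this set has $\gamma_r$--probability tending to one. Its probability under $\gamma_{\sigma_X^2}$ is then at least $1/K_n$. So it contains an $\bm x$ for which $\bm y=f(\bm x)$ satisfies the last assertion.

Pass to a subsequence on which $\|\bm y\|^2/n$ and the joint empirical distribution of $(\bm x,\bm y)$ converge. The $x_i^2$ are uniformly integrable, and hence so are the $x_iy_i$, by the Cauchy--Schwarz inequality. Thus $\langle\bm x,\bm y\rangle/n\to\E XY$, and the distortion constraint gives (\ref{eq:dist}). \hfill$\square$

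\vspace{0.2cm}
\noindent{\it Proof of Theorem \ref{th:low}.} {\em Converse.} We may assume that $d\ge3$. Fix $r>0$, take lengths along which the upper limit is attained, and apply Lemma~\ref{lem:host}. Put $a=\sqrt{(\E Y)^2+\eta}$ and $b=\sqrt{\Var Y}$. By (\ref{eq:dist}),
\begin{equation}\label{eq:ab}
a^2+(b-\sqrt r)^2\le D .
\end{equation}
Choose $(z_1,z_2,q)$ satisfying the constraint in $E_Z(a,b)$ strictly, with cost at most $E_Z(a,b)+\epsilon$. If $a=0$, replace $z_1$ by $0$. If $b=0$, replace $(z_2,q)$ by $(0,q+z_2^2)$. Neither change increases the cost. Below, $0/0$ is read as $0$.

Let $\bar y_i=y_i1\{|y_i|\le R_n\}-\E Y$, where $R_n\to\infty$ so slowly that $\|\bar{\bm y}\|^2/n\to b^2$. Then $\|\bm y-\bar{\bm y}\|^2/n\to a^2$ and $\langle\bar{\bm y},\bm y-\bar{\bm y}\rangle/n\to0$. Put
\[
\bm y'=(1+z_1/a)(\bm y-\bar{\bm y})+(1+z_2/b)\bar{\bm y}.
\]
The empirical distribution of $\bm y'$ converges to a law of variance $(b+z_2)^2$, and
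\[
\|\bm y'\|^2/n\to(a+z_1)^2+(b+z_2)^2,\qquad\|\bm y'-\bm y\|^2/n\to z_1^2+z_2^2 .
\]
For $\bm y'$ and $k=3$, the left side of (\ref{eq:hyp}) equals
\[
\frac12\ln\Big(1+\frac{(a+z_1)^2}{(b+z_2)^2+q}\Big)<\frac12\ln(1+\cot^2\beta)=\lambda .
\]
By Proposition~\ref{prop}, the law $\mu'=N(\bm y',qI_n)$ satisfies $\mu'(\Lambda^c)\ge e^{-o(n)}$.

Let $\mu=N(\bm y,\sigma_Z^2I_n)$, and let $\mathcal D_\rho$ be the R\'enyi divergence of order $\rho>1$. H\"older's inequality gives
\[
-\ln\mu(\Lambda^c)\le\mathcal D_\rho(\mu'\|\mu)-\frac\rho{\rho-1}\ln\mu'(\Lambda^c).
\]
As $n\to\infty$ and then $\rho\downarrow1$, the Gaussian quantity $\mathcal D_\rho(\mu'\|\mu)/n$ tends to $(z_1^2+z_2^2)/(2\sigma_Z^2)+\psi(q/\sigma_Z^2)$. Hence the upper limit in the theorem is at most $\psi(r/\sigma_X^2)+E_Z(a,b)+\epsilon$. Use (\ref{eq:ab}), let $\epsilon\to0$, and take the infimum over $r$.

{\em Direct part.} Write $\bm x=\sqrt n(x_1\bm e_1+\sqrt r\,\bm e_2)$, where $\bm e_1=\bm u/\sqrt n$ and $\bm e_2$ is a unit vector orthogonal to $\bm e_1$. The function $E_Z(a,b)$ is continuous, even in $a$ and nondecreasing in $|a|$. Select measurably a maximizer $(w_1,w_2)$ for this $r$ with $w_1x_1\ge0$, and add $\sqrt n(w_1\bm e_1+w_2\bm e_2)$ to the host.

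Let $\sqrt nz_1,\sqrt nz_2$ be the noise components along $\bm e_1,\bm e_2$, and let $nq$ be the remaining noise energy. A false negative means that $(x_1+w_1+z_1)^2\tan^2\beta<(\sqrt r+w_2+z_2)^2+q$, which implies
\[
W:=\psi(r/\sigma_X^2)+\frac{z_1^2+z_2^2}{2\sigma_Z^2}+\psi(q/\sigma_Z^2)\ge E_{\rm cone}.
\]
The variables $r,z_1,z_2,q$ are independent, with $nr/\sigma_X^2\sim\chi^2_{n-1}$ and $nq/\sigma_Z^2\sim\chi^2_{n-2}$. Their densities give $\E e^{\theta nW}=e^{o(n)}$ for each $\theta\in(0,1)$. Markov's inequality and $\theta\uparrow1$ finish the proof. \hfill$\square$

\section{Optimum Detection Above the Cube Root}\label{sec:high}

With more than $n^{1/3}$ moments, a polynomial can vanish at all the outliers and still resolve the remaining samples. We combine this observation with a histogram test of the kind used in \cite{MS,ZG}.

\begin{theorem}\label{th:high}
Let $d/n^{1/3}\to\infty$. There is a detector $\Lambda^*$ of order $d$ and level $\lambda$, depending only on $n,d,\lambda$, with the following property. For all $\sigma_X,\sigma_Z>0$, every embedder, and every permutation--invariant detector $\Lambda$ of level $\lambda'>\lambda$, we have $E_{fn}(\Lambda^*)\ge E_{fn}(\Lambda)$.
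\end{theorem}

\noindent{\it Proof.} {\em Twins have the same limit.} Let $\bm s$ and $\bm b$ be twins of energy at most $Kn$, and put $L=n^{1/3}$. Together they have at most $2KL$ entries $c$ with $|c|>L$. Let $\Phi(t)$ be the product of $1-t^2/c^2$ over these entries. It vanishes at each of them, and $\max\{0,1-2Kt^2/L\}\le\Phi(t)\le1$ on $[-L,L]$.

Fix $\omega\in\R$, and let $p$ be the Taylor polynomial of $e^{i\omega t}$ of degree $\lceil(3|\omega|+1)L\rceil$. Its error on $[-L,L]$ tends to zero. So for either vector, the empirical mean of $p\Phi$ is within $o(1)$ of the empirical characteristic function at $\omega$. The two means are equal, because $p\Phi$ has degree $O(n^{1/3})\le d$. Hence, if the two empirical distributions converge, their limits coincide.

{\em The detector.} Partition $\R^n$ into the half--open cubes of the grid $\delta\mathbb Z^n$. Let $\mathcal T_\delta(\bm s)$ be the union of all coordinate permutations of the cube containing $\bm s$, and put $\hat h_\delta(\bm s)=\frac1n\ln\vol\mathcal T_\delta(\bm s)$. If $\delta\ge n^{-1/4}$, vectors of energy at most $Kn$ use only $O(n^{3/4})$ bins. So $e^{o(n)}$ classes $\mathcal T_\delta$ cover these vectors, and $\hat h_\delta(\bm s)$ is within $o(1)$ of the entropy of the histogram density of $\bm s$. Define
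\[
\mathcal A=\{\bm b:\ \hat h_{n^{-1/4}}(\bm b)\ge\tfrac12\ln(2\pi e\|\bm b\|^2/n)-\lambda\},\qquad\Lambda^*=\Lambda[\mathcal A].
\]
The set $\mathcal A$ is $\sigma$--compact. By (\ref{eq:ml}), the part of $\mathcal A^c$ in any one class has $\gamma_v$--probability at most $e^{-n\lambda}$. Thus $\gamma_v(\Lambda^*)\le e^{-n\lambda+o(n)}+\gamma_v\{\|\bm b\|^2>Kn\}$ for every $K$, and $\Lambda^*$ has level $\lambda$.

{\em Comparison.} Fix $K>1$ and then a sufficiently small $\delta>0$. We claim that for large $n$, the set $\Lambda$ fills at most half of every $\delta$--cube containing a point $\bm s\notin\Lambda^*$ with $1/K\le\|\bm s\|^2/n\le K$.

Suppose not, and take a sequence of offending points $\bm s$ with twins $\bm b\in\mathcal A$. Along a subsequence, $\|\bm s\|^2/n\to v$ and both empirical distributions converge to one law $\mu$. Upper semicontinuity, applied to the histograms of $\bm b$, gives $h(\mu)\ge\frac12\ln(2\pi ev)-\lambda$. In particular $\mu$ has a density, so the frequencies of $\bm s$ in the $\delta$--bins converge to those of $\mu$. Fatou's lemma and Jensen's inequality give $\liminf\hat h_\delta(\bm s)\ge h(\mu)$. Since $\Lambda$ is permutation invariant,
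\[
\gamma_v(\Lambda)\ge\tfrac12e^{n\hat h_\delta(\bm s)}(2\pi v)^{-n/2}e^{-(\|\bm s\|+\delta\sqrt n)^2/(2v)}\ge e^{-n(\lambda+O(\delta)+o(1))},
\]
where the constant in $O(\delta)$ depends only on $K$. For small $\delta$ this contradicts $\lambda'>\lambda$, and the claim follows.

If $\|\bm y\|^2\le Kn$, the density of $\bm y+\bm Z$ varies by a factor of at most $e^{O(\delta)n}$ on each cube in the claim. Summing over these cubes gives
\[
P_{fn}(\Lambda^*)\le2e^{O(\delta)n}P_{fn}(\Lambda)+\Pr\{\|f(\bm X)\|^2>Kn\}+\Pr\{\|f(\bm X)+\bm Z\|^2/n\notin[1/K,K]\}.
\]
The exponents of the last two terms tend to infinity with $K$. Let $\delta\to0$ and then $K\to\infty$. \hfill$\square$

\section{The Strong--Host Case}\label{sec:law}

If $\sigma_X^2\cos^2\beta\ge D$, the choice $r=\sigma_X^2$, $z_1=z_2=0$, $q=\sigma_Z^2$ shows that $E_{\rm cone}=0$. Higher moments may still drive $P_{fn}$ to zero, and we now find how fast. For $j\ge2$ define
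\[
\lambda_j(D)=\sup\Big\{\tfrac12\ln\big(2\pi e\,\E(Y+Z)^2\big)-h_j(Y+Z)\Big\}.
\]
The supremum is over bounded $Y$, jointly distributed with $X\sim N(0,\sigma_X^2)$, such that $\E(Y-X)^2<D$. Here $Z\sim N(0,\sigma_Z^2)$ is independent of $(X,Y)$. We say that {\em $k$ moments are needed} if $k\ge4$ is even and
\begin{equation}\label{eq:k}
\lambda_{k-2}(D')<\lambda<\lambda_k(D)\qquad\text{for some }D'>D .
\end{equation}
The function $\lambda_j(D)$ is nondecreasing in both $j$ and $D$. Hence such a $k$ exists for almost every pair $(D,\lambda)$ with $\lambda_2(D)<\lambda<\sup_j\lambda_j(D)$.

\begin{theorem}\label{th:law}
Assume (\ref{eq:k}), let $d=d_n\ge k$, and put $\Gamma_n=\min\{n,\,n^{2/k}d^{3-6/k}\}$. Every embedder and every detector of order $d$ and level $\lambda$ satisfy $-\ln P_{fn}=O(\Gamma_n)$. Some such pair, designed for $\sigma_X$ and $\sigma_Z$, satisfies $-\ln P_{fn}=\Omega(\Gamma_n)$. The latter assertion needs only the right inequality in (\ref{eq:k}).
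\end{theorem}

\noindent{\it Proof.} {\em Converse.} By the Cauchy--Schwarz inequality, for each host,
\[
\Pr\{\bm x+\bm Z\notin\Lambda\}^2\le e^{nD/\sigma_Z^2}\Pr\{f(\bm x)+\bm Z\notin\Lambda\}.
\]
Averaging over the host gives $-\ln P_{fn}=O(n)$. Suppose that $-\ln P_{fn}/\Gamma_n\to\infty$ along a subsequence. Then $d=o(n^{1/3})$ and $\Gamma_n=d^3/\tau^2$ along it.

Apply Lemma~\ref{lem:host} with $r=\sigma_X^2$, and put $v=\E Y^2+\eta+\sigma_Z^2$. Choose a constant $t$ with $2t\E Y+t^2=\eta$. Then $\E(Y+t-X)^2\le D$ by (\ref{eq:dist}), and $\E(Y+t+Z)^2=v$. We can couple $Y_R$ with $(X,Y)$ so that $Y_R\to Y$ in mean square. So $Y_R+t$ is allowed in the definition of $\lambda_{k-2}(D')$ for large $R$. By Lemma~\ref{lem:ent}(c), $h_{k-1}(Y_R+Z)=h_{k-2}(Y_R+t+Z)$.

The left side of (\ref{eq:hyp}), with $q=\sigma_Z^2$, is therefore at most $\lambda_{k-2}(D')<\lambda$. Proposition~\ref{prop} gives $2P_{fn}\ge e^{-O(\Gamma_n)}$, a contradiction.

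{\em Direct part.} We may replace $d$ by $\min\{d,\lfloor\kappa n^{1/3}\rfloor\}$ with a small constant $\kappa>0$. Then $\tau$ is below any prescribed constant, and $d^3/\tau^2=\Theta(\Gamma_n)$.

Choose $Y$ as in the definition of $\lambda_k(D)$, together with $\epsilon>0$ and $0<v_1<\E S^2<v_2$, where $S=Y+Z$, so that
\[
\tfrac12\ln(2\pi ev_1)-h_k(S)-3\epsilon\ge\lambda .
\]
The embedder applies the channel from $X$ to $Y$ independently to each sample. If the distortion exceeds $nD$, it leaves the host unchanged. That event has probability $e^{-\Omega(n)}$, so we may treat the received samples as independent copies of $S$. Some fixed value of the embedder's randomness performs at least as well as the average.

Let $U$ attain the minimum in Lemma~\ref{lem:ent}(b) for $j=k$. Put $\bar U=U-\min U$ and $g(t)=\min U+\bar U(t)1\{|t|<R\}$. By dominated convergence, we can fix $R$ so that $\int e^{-g(t)-\epsilon t^2/v_2}dt\le1$. The closed set
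\[
\mathcal B=\Big\{\bm b:\ v_1\le\|\bm b\|^2/n\le v_2,\ \ \sum_ig(b_i)\le n(h_k(S)+2\epsilon)\Big\}
\]
then has volume at most $e^{n(h_k(S)+3\epsilon)}$. By (\ref{eq:ml}), $\gamma_v(\mathcal B)\le e^{-n\lambda}$ for all $v$. So the detector $\Lambda=\Lambda[\mathcal B^c]\subseteq\mathcal B$ has order $d$ and level $\lambda$.

Put $\ell=\lfloor d/(4k)\rfloor$, $L=(2\ell+1)/\tau$ and $W(t)=\bar U(t)\min\{1,(\tau|t|)^{-k}\}$. We claim that $\bm s\in\Lambda$ whenever
\begin{equation}\label{eq:good}
v_1\le\|\bm s\|^2/n\le v_2,\qquad\#\{i:|s_i|>L\}\le\ell,\qquad\sum_iW(s_i)\le n(\E\bar U(S)+\epsilon).
\end{equation}
Let $\Phi(t)$ be the product of $1-t^2/s_i^2$ over the entries with $|s_i|>L$. Let $F(t)=(-1)^\ell T_{2\ell+1}(t/L)/(\tau t)$, a polynomial of degree $2\ell$. For $t=L\sin\phi$ it equals $\sin((2\ell+1)\phi)/((2\ell+1)\sin\phi)$. On $[-L,L]$ we therefore have
\[
|F(t)|\le\min\{1,(\tau|t|)^{-1}\},\qquad0\le\Phi(t)\le1,\qquad\min\{F(t),\Phi(t)\}\ge1-\tau^2t^2 .
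\]
The polynomial $Q=\bar UF^k\Phi^2$ is nonnegative on $\R$ and has degree at most $k+3k\ell\le d$. If $\tau R<1$, every twin $\bm b$ of $\bm s$ satisfies
\[
(1-\tau^2R^2)^{k+2}\sum_{|b_i|<R}\bar U(b_i)\le\sum_iQ(b_i)=\sum_iQ(s_i)\le\sum_iW(s_i).
\]
For small $\tau$, this and (\ref{eq:good}) give $\bm b\in\mathcal B$. The claim follows.

It remains to bound the probability that (\ref{eq:good}) fails. The first condition fails with probability $e^{-\Omega(n)}$. For the second, note that $S$ has Gaussian tails and that $L\ge d/(4k\tau)\ge n^{1/k}/(4k)$. So it fails with probability at most
\[
(n\Pr\{|S|>L\})^{\ell+1}=e^{-\Omega((\ell+1)L^2)}=e^{-\Omega(d^3/\tau^2)} .
\]
For the third, we have $0\le W\le\bar U$ and $\tau^{k-2}W(t)\le C(1+t^2)$, with $C$ independent of $\tau\le1$. Take $\theta=c\tau^{k-2}$ with a small constant $c>0$. Then
\[
\E e^{\theta W(S)}\le1+\theta\,\E\bar U(S)+\theta^2\,\E\big[\bar U(S)^2e^{cC(1+S^2)}\big]\le e^{\theta(\E\bar U(S)+\epsilon/2)} .
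\]
By Chernoff's bound and (\ref{eq:tau}), the third condition fails with probability at most $e^{-n\theta\epsilon/2}=e^{-\Omega(d^3/\tau^2)}$. \hfill$\square$

\subsection{Discussion}

The first consequence is that the range of $d$ in Theorem~\ref{th:low} is the largest possible.

\begin{corollary}\label{cor}
Let $D>\frac{\pi e}6e^{2\lambda}\sigma_Z^2$, and let $\sigma_X$ be sufficiently large. A positive $E_{fn}$ is achievable at level $\lambda$ with order $d_n$ if and only if $\liminf d_n/n^{1/3}>0$.
\end{corollary}

\noindent{\it Proof.} For large $\sigma_X$ we have $E_{\rm cone}=0$. Necessity follows from Theorem~\ref{th:low}, applied along a subsequence.

For sufficiency, choose a step $\delta$ with $2\pi e\sigma_Z^2e^{2\lambda}<\delta^2<12D$. Let $Y$ be $X$ rounded to $\delta\mathbb Z$ and clipped at distant lattice points. For large $\sigma_X$ the distortion is close to $\delta^2/12<D$. Adding an independent variable uniform on an interval of length $\delta$ shows that the discrete entropy of $Y$ satisfies
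\[
H(Y)\le\tfrac12\ln\big(2\pi e(\E Y^2+\delta^2/12)\big)-\ln\delta .
\]
Also $h(Y+Z)\le H(Y)+h(Z)$, and $h_j(Y+Z)\to h(Y+Z)$ by Lemma~\ref{lem:ent}(c). Hence $\sup_j\lambda_j(D)\ge\ln\delta-h(Z)-o(1)$ as $\sigma_X\to\infty$, and this exceeds $\lambda$ for large $\sigma_X$. Apply the direct part of Theorem~\ref{th:law}. \hfill$\square$

\vspace{0.2cm}
As an example of (\ref{eq:k}), let $1-2/\pi<D/\sigma_X^2<\cos^2\beta$. Every $Y$ allowed in $\lambda_2(D')$ has $(\E Y)^2+(\sqrt{\Var Y}-\sigma_X)^2<D'$. It follows that $\lambda_2(D')\le-\frac12\ln(1-D'/\sigma_X^2)<\lambda$ for $D'$ close to $D$. On the other hand, $Y=a\,{\rm sign}X$ with $a=\sigma_X\sqrt{2/\pi}$ is allowed in $\lambda_4(D)$. Lemma~\ref{lem:ent}(b), with $U(t)=(t^2-a^2)^2/\sigma_Z^2$ plus a normalizing constant, gives $h_4(Y+Z)\le\ln\sigma_Z+O(1)$ as $\sigma_Z\to0$. So four moments are needed for all sufficiently weak attacks, and for $d\ge4$ the optimum is
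\[
-\ln P_{fn}=\Theta\big(\min\{n,\sqrt{nd^3}\}\big).
\]

The cube root has a simple interpretation. To hide features of unit width from polynomials of degree $d$, one needs about $d$ outliers spread over an interval of length about $d$. Their energy is about $d^3$, and this affects an exponent only when it is comparable with $n$.

The difficulty comes from the growth of the statistics, not from their number. The set $\mathcal B$ above uses only the energy and the sum of one bounded function $g$. Used directly as a detector, it has level $\lambda$, and it has a positive false--negative exponent by Hoeffding's inequality. In the setting of Theorem~\ref{th:law}, one truncated polynomial thus does what $o(n^{1/3})$ exact moments cannot.

\section{Conclusions}\label{sec:con}

For Gaussian hosts and attacks, and a false--positive guarantee valid for all variances, the restriction to two statistics in \cite{CMB} costs nothing in the exponent compared with $o(n^{1/3})$ moments of $u_is_i$. Well beyond $n^{1/3}$, these moments are essentially as good as the empirical distribution. Under condition (\ref{eq:k}), we also found the order of $\ln P_{fn}$ for every $d\ge k$.

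We have not determined the exact exponent when $d$ is a fixed multiple of $n^{1/3}$. Our detectors of high order are existence results, since they use exact moments and a search over twins. Statistics outside the hierarchy studied here, such as $\sum_iu_is_i^2$ or products of different samples, are not covered by our theorems.

\end{document}
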